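\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\slem}{sl}
\newcommand{\proofof}[1]{\noindent\textbf{Proof of #1}.}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}

\title{Drift estimation for reflected stochastic processes from sampled regulators alone: exact minimax risk and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion with two reflecting barriers is never observed. Only its two regulators are recorded, at time step $\Delta$ up to time $T$. We prove that these data determine the drift, and that the minimax risk over a H\"older class of order $s>0$ has order $\{\log(2+\Delta\log T)/\log T\}^{s}$ for every bounded step. We find the exact constant, pointwise and uniformly, on both sides of the transition $\Delta\asymp1/\log T$. Below the transition, sampling costs nothing to first order, and the resolution at a point is given by the lemniscate sine. Above it, and in particular for fixed $\Delta$, the resolution is given by a semicircle. One estimator attains both constants.
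\end{abstract}

\begin{keyword}
Reflected stochastic processes \sep Regulators \sep Discrete observations \sep Exact minimax risk \sep Inverse spectral problem
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

Fix barriers $l<u$, a volatility $\sigma>0$ and a standard Brownian motion $W$ on a filtered probability space. Consider the reflected stochastic differential equation
\begin{equation}\label{model}
\mathrm dX_t=b(X_t)\dd t+\sigma\dd W_t+\mathrm dL_t-\mathrm dR_t,\qquad X_0=x_0\in[l,u].
\end{equation}
The regulators $L$ and $R$ are continuous and nondecreasing, and start from zero. They keep $X$ in $[l,u]$ and grow only on $\{X=l\}$ and $\{X=u\}$ respectively. For bounded measurable $b$, Girsanov's theorem gives a weak solution that is unique in law.

Han and Zhang \cite{HZ} estimate $b$ by a Nadaraya--Watson estimator built from discrete or continuous observations of $(X,L,R)$. Their scheme counts the regulators among the data, but uses them only to remove the boundary terms from the increments of $X$. We ask how much the regulators themselves reveal about $b$. Our data are
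\[
\{L_{t_q},R_{t_q}:\ t_q=q\Delta,\ q=0,\dots,n\},\qquad T=n\Delta,
\]
or the continuous record of $(L,R)$ on $[0,T]$. In a queue with a finite buffer, these are the unused capacity and the lost work in each period \cite{Harrison}. In a target zone model, they are the interventions in each period. For fixed $\Delta$ the data show neither the state nor the times at which the barriers were visited.

When the state is observed, rates are polynomial even for fixed $\Delta$ \cite{GHR}. They are also polynomial for exit data with starting points spread over the interior \cite{NV}. Pure boundary data behave differently. Krein's theory recovers a diffusion from the exact law of its inverse local time \cite{KW}. Bal and Chou \cite{BC} prove uniqueness theorems for exit time distributions, and argue that noise of size $\varepsilon$ leaves only about $|\log\varepsilon|$ usable eigenvalues. A related resolution limit is discussed in thermography \cite{Burg}. For the statistical Calder\'on problem in dimension at least two, Abraham and Nickl \cite{AN} obtain logarithmic upper and lower bounds whose exponents do not match. For sampled regulators we know of no earlier result, not even identifiability.

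We determine the rate for every bounded step, and the exact constant outside the window $\Delta\log T\asymp1$. For example, take a fixed step and drifts with Lipschitz constant $M$. The minimax risk at an interior point $x$ is then asymptotic to
\[
\frac{\pi}{2}\,M\sqrt{(x-l)(u-x)}\;\frac{\log\log n}{\log n}.
\]

Two arguments handle the sampling. For the upper bound, aliased time frequencies appear as separate poles of the Laplace transform in the regulator variable, and we isolate one of them at negligible cost. For the lower bound, we insert an excursion into the path and show that its mean effect on any statistic of the samples is analytic in the length of the excursion.

Several other ideas are borrowed. We use transformation operators \cite{Mar}, a Wronskian identity of Alessandrini's type \cite{Ales}, and the viewpoint of optimal recovery \cite{Don}. The square that governs high frequency data also describes the reachable states of the heat equation \cite{MRR,DE,HO}. Moment matching produces the scale $\log n/\log\log n$ for Gaussian mixtures with bounded means \cite{WY}. Building a compactly supported potential from one entry of its transfer matrix is known in fibre optics as $b$-modulation \cite{Wahls}.

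Section \ref{sec2} contains the assumptions, the estimator and the theorems. The proofs are in Section \ref{sec3}. Section \ref{sec4} evaluates the constants in examples, and Section \ref{sec5} records what is left open.

\section{Main Results}\label{sec2}
\subsection{Notation and Assumptions}

Write $s=m+\alpha$ with an integer $m\ge0$ and $0<\alpha\le1$, and put
\[
[f]_s=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha}.
\]
The numbers $l,u,\sigma$ and $s,M,B,\Delta_0>0$ are fixed and known. We work under two conditions.
\begin{enumerate}[i.]
\item\label{a1} The drift belongs to $\Theta=\{b\in C^m[l,u]:\|b\|_\infty\le B,\ [b]_s\le M\}$.
\item\label{a2} $T\to\infty$, and the step $\Delta=\Delta_T$ lies in $[0,\Delta_0]$. The value $\Delta=0$ stands for continuous observation of $(L,R)$.
\end{enumerate}
For a nonempty closed set $E\subset[l,u]$, the minimax risk is
\[
\mathcal R_T(E)=\inf_{\hat b}\sup_{b\in\Theta}\E_b\sup_{x\in E}|\hat b(x)-b(x)|,
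\]
where $\hat b$ ranges over all estimators based on the observed regulators. Taking $E=\{x\}$ gives the pointwise risk, and $E=[l,u]$ gives the uniform risk.

A bounded function on $\R$ has \emph{gap} $\xi$ if its Fourier transform vanishes on $(-\xi,\xi)$. Define
\begin{equation}\label{As}
A_s=\sup\{F(0):\ F\text{ real and bounded with gap }1,\ [F]_s\le1\}.
\end{equation}
The cosine shows that $A_s>0$. All these $F$ are annihilated by one Schwartz kernel with integral one and vanishing higher moments, so $A_s<\infty$ by Taylor's formula. For integer $s$, the Bohr--Favard inequality \cite{Hor} says that $A_s$ is Favard's constant
\[
A_s=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(s+1)}}{(2j+1)^{s+1}},\qquad A_1=\frac\pi2,\quad A_2=\frac{\pi^2}8 .
\]
Let $\varpi=2\int_0^1(1-t^4)^{-1/2}\dd t=2.622\ldots$. The lemniscate sine $\slem$ is the inverse of $y\mapsto\int_0^y(1-t^4)^{-1/2}\dd t$, extended by $\slem(\varpi-y)=\slem(y)$.

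We now construct the estimator. If $\Delta<(\log T)^{-2}$, first thin the data to a step between $(\log T)^{-2}$ and $2(\log T)^{-2}$. Let $\tau_T$ be the first grid time not less than $(\log T)^2$, and let $n_T=\lfloor T/(2\tau_T)\rfloor-1$. Denote by $G_b(t,\cdot)$ the joint distribution function of $(L_t,R_t)$ when $X$ is stationary. Denote by $\hat G(t,\cdot)$ the empirical distribution function of
\[
(L_{2q\tau_T+t}-L_{2q\tau_T},\ R_{2q\tau_T+t}-R_{2q\tau_T}),\qquad q=1,\dots,n_T.
\]
Let $\|\cdot\|_T$ be the supremum over grid times $t\le\tau_T$ and over $\R^2$. Put
\[
\mathcal C_T=\{b\in\Theta:\|G_b-\hat G\|_T<\varepsilon_T\},\qquad \varepsilon_T=T^{-1/2}(\log T)^2 .
\]
With $\underline b_T(x)=\inf_{\mathcal C_T}b(x)$ and $\overline b_T(x)=\sup_{\mathcal C_T}b(x)$, the estimator is
\[
\hat b_T(x)=\tfrac12\big(\underline b_T(x)+\overline b_T(x)\big).
\]
All three functions are set to zero if $\mathcal C_T$ is empty. They are measurable: $b\mapsto G_b$ is continuous by Girsanov's theorem, so a countable dense subset of $\Theta$ suffices.

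\begin{lem}\label{lemE}
Under conditions \ref{a1} and \ref{a2}, the following hold uniformly in $b\in\Theta$.
\begin{enumerate}[a.]
\item From any starting point, the law of $X_t$ converges exponentially fast in total variation to the invariant density $\mu(x)\propto\exp(2\sigma^{-2}\int_l^xb)$.
\item $\Pb_b(b\notin\mathcal C_T)\le1/T$ for large $T$.
\end{enumerate}
\end{lem}

\subsection{Asymptotic behavior of the minimax risk}

We distinguish low and high frequency observations:
\[
\text{(L)}\quad\Delta\log T\to\infty,\qquad\qquad\text{(H)}\quad\Delta\log T\to0 .
\]
Case (L) includes a fixed step, and case (H) includes continuous observation.

\begin{thm}\label{thmL}
Under conditions \ref{a1}, \ref{a2} and (L),
\[
\Big(\frac{\log T}{\log(\Delta\log T)}\Big)^{s}\mathcal R_T(E)\longrightarrow A_sM\max_{x\in E}\big\{(x-l)(u-x)\big\}^{s/2}.
\]
The estimator $\hat b_T$ attains the limit.
\end{thm}

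\begin{thm}\label{thmH}
Under conditions \ref{a1}, \ref{a2} and (H),
\[
(\log T)^s\,\mathcal R_T(E)\longrightarrow A_sM\max_{x\in E}\Big\{\frac{\pi(u-l)}{2\varpi}\slem\Big(\varpi\frac{x-l}{u-l}\Big)\Big\}^{s}.
\]
The estimator $\hat b_T$ attains the limit.
\end{thm}

Neither limit depends on $\sigma$, $B$ or $x_0$. The order of the risk needs no condition on $\Delta\log T$.

\begin{thm}\label{thmR}
Under conditions \ref{a1} and \ref{a2}, if $E$ meets $(l,u)$, then
\[
\mathcal R_T(E)\asymp\Big(\frac{\log(2+\Delta\log T)}{\log T}\Big)^s .
\]
\end{thm}

\subsection{Identifiability and confidence bands}

Let $\mathfrak r_T(x)$ be the asymptotic expression for $\mathcal R_T(\{x\})$ given by Theorem \ref{thmL} or Theorem \ref{thmH}.

\begin{thm}\label{thmB}
\begin{enumerate}[a.]
\item For any $\Delta>0$, the stationary laws of $(L_{q\Delta},R_{q\Delta})$, $q\ge1$, determine a H\"older continuous drift.
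\item Assume \ref{a1}, \ref{a2} and either (L) or (H). For large $T$, the band $[\underline b_T,\overline b_T]$ contains $b$ with probability at least $1-1/T$. Its half-width at $x\in(l,u)$ is always at most $(1+o(1))\mathfrak r_T(x)$. No confidence interval for $b(x)$ with uniform asymptotic coverage above $1/2$ obeys such a bound with a smaller constant.
\end{enumerate}
\end{thm}

\section{Proofs of the Main Results}\label{sec3}

An affine change of space and a linear change of time reduce everything to $l=-1$, $u=1$, $\sigma=1$. This multiplies $T$ and $\Delta$ by a constant, which does not affect the limits. We call $-1$ barrier 1 and $+1$ barrier 2. We write $L^1=L$, $L^2=R$, $\mu_1=\mu(-1)$ and $\mu_2=\mu(1)$. Positive constants $C,c_0$ may change from line to line. They do not depend on $T$, $\Delta$ or the drifts.

Let $Q=\{z:|\re z|+|\im z|<1\}$. To treat the two cases together, put
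\[
\begin{aligned}
\text{(L)}\quad&\omega=\frac{\log T}{\log(\Delta\log T)},&&\psi_0(z)=\sin z;\\
\text{(H)}\quad&\omega=\tfrac12\log T,&&\psi_0(z)=\frac2\varpi\int_0^{\tanh(\pi z/4)}\frac{\mathrm dt}{\sqrt{1-t^4}}.
\end{aligned}
\]
In case (H), $\psi_0$ maps the strip $|\im z|<1$ conformally onto $Q$, by the Schwarz--Christoffel formula. Let $r=\psi_0'\circ\psi_0^{-1}$, with the principal inverse of the sine. Then $r(x)=\sqrt{1-x^2}$ in case (L). In case (H), the identity $\slem^2(y+\varpi/2)=(1-\slem^2y)/(1+\slem^2y)$ gives $r(x)=\frac\pi{2\varpi}\slem(\varpi(1+x)/2)$. Theorems \ref{thmL} and \ref{thmH} therefore both assert that
\begin{equation}\label{goal}
\omega^s\mathcal R_T(E)\to A_sM\max_Er^s .
\end{equation}

We first express the law of the regulators through the equation
\begin{equation}\label{ode}
\tfrac12f''+bf'=\lambda f,\qquad\lambda=k^2/2 .
\end{equation}
Let $e_1,e_2$ be its solutions with boundary values $(1,0)$ and $(0,1)$. Define the matrix $\Lambda(\lambda)$ by $\Lambda_{1j}=-e_j'(-1)$ and $\Lambda_{2j}=e_j'(1)$. Cut the path at its visits to the barriers. We use the following classical facts \cite{IM,KW,Kent}.
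\begin{enumerate}[(E1)]
\item On the clock $L^i$, the excursions from barrier $i$ form a Poisson process. Those that end at barrier $j$ after a duration $t$ have intensity $\nu_{ij}(t)\dd t$. For $j\ne i$,
\[
\Lambda_{ij}=-\int_0^\infty e^{-\lambda t}\nu_{ij}\dd t,\qquad
\Lambda_{ii}=\int_0^\infty\nu_{ij}\dd t+\int_0^\infty(1-e^{-\lambda t})\nu_{ii}\dd t .
\]
\item The entrance law of these excursions has Laplace transform $2\mu_i^{-1}\mu(x)e_i(x)\dd x$.
\item Let $0<\lambda_1<\lambda_2<\cdots$ be the Dirichlet eigenvalues. Then $\nu_{ii}(t)=\sum_pw_{ip}e^{-\lambda_pt}$, where $-w_{ip}<0$ is the residue of $\Lambda_{ii}$ at $-\lambda_p$. For $j\ne i$, $\nu_{ij}$ is proportional to the density of a sum of independent exponential variables with rates $\lambda_p$.
\end{enumerate}

The substitution $Y_\pm=\exp(\int_{-1}^xb)\,(f\pm f'/k)$ turns \eqref{ode} into
\begin{equation}\label{ZS}
Y_+'=kY_++bY_-,\qquad Y_-'=-kY_-+bY_+ .
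\end{equation}
Let $(a(k),c(k))$ be the value at $1$ of the solution that equals $(1,0)$ at $-1$. Write $a^*(k)=a(-k)$, $c^*(k)=c(-k)$, $I=\int_{-1}^1b$ and $Z=(a-a^*+c-c^*)/k$. The solution that starts from $(0,1)$ ends at $(c^*,a^*)$. It follows that
\begin{equation}\label{Lam}
\Lambda=\frac1Z\begin{pmatrix}a+a^*+c+c^*&-2e^{I}\\-2e^{-I}&a+a^*-c-c^*\end{pmatrix},\qquad c(0)=\sinh I .
\end{equation}
Let $\Lambda^\circ$ be the symmetric matrix obtained by deleting the factors $e^{\pm I}$.

Picard iteration in \eqref{ZS} gives
\begin{equation}\label{cser}
c(k)=\sum_{p\text{ odd}}\int_{-1<x_1<\dots<x_p<1}b(x_1)\cdots b(x_p)\,e^{2k(x_1-x_2+\dots+x_p)}\dd x .
\end{equation}
Likewise $a(k)$ is the sum over even $p\ge0$, with exponent $2k(1+x_1-x_2+\dots-x_p)$. Hence replacing $b$ by $-b$ preserves $a$ and changes the sign of $c$. Also
\begin{equation}\label{small}
|a-e^{2k}|+|c|\le(e^{\|b\|_1}-1)\,e^{2|\re k|}.
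\end{equation}
For $\re k\ge1$, integrating one variable first in each term shows that $a-e^{2k}$, $a^*$, $c$ and $c^*$ are $O(e^{2\re k}/\re k)$. So, for a large constant $\kappa\ge2$,
\begin{equation}\label{asym}
\Lambda_{ii}=k+O(1),\qquad\Lambda_{ij}=O(|k|e^{-2\re k})\quad(j\ne i),\qquad\|e_i\|_\infty=O(1)
\end{equation}
on the set $|\arg k|\le\pi/3$, $|k|\ge\kappa/2$. For the last bound, note that $e_2=f/f(1)$, where $f(-1)=0$ and $f'(-1)=k$. Here $\|f\|_\infty\le Ce^{2\re k}$ and $|f(1)|\ge c_0e^{2\re k}$. The case of $e_1$ is symmetric.

Finally, we need the two-constants theorem for a slit disc \cite{Ran}. Let $f$ be holomorphic with $|f|\le A$ on $|z|\le\rho$, and suppose $|f|\le A\epsilon$ on $[0,\rho]$, where $\epsilon\le1$. Then
\begin{equation}\label{slit}
|f(z)|\le A\,\epsilon^{\,1-2\sqrt{|z|/\rho}} .
\end{equation}
Indeed, the harmonic measure of the circle at $z$ is at most $\frac4\pi\arctan\sqrt{|z|/\rho}$.

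\medskip
\proofof{Lemma \ref{lemE}} a. The generator is $(\mu f')'/(2\mu)$ with Neumann conditions, so $\mu$ is invariant. Two independent copies of $X$ have met once the lower one reaches the upper barrier. This happens within unit time with probability at least $c_0$. Coupling gives the claim.

b. By part a, the $n_T$ blocks used in $\hat G$ are within $CTe^{-c_0\tau_T}$ in total variation of independent stationary blocks. For such blocks and a fixed $t$, the Vapnik--Chervonenkis inequality bounds the probability of an error of size $\varepsilon_T$ by $Cn_T^2e^{-c_0n_T\varepsilon_T^2}$. There are $O(\log^4T)$ values of $t$, and $n_T\varepsilon_T^2\asymp\log^2T$. \done

The next four lemmas give the upper bound. In them, the drifts $b,\tilde b\in\Theta$ may depend on $T$ and satisfy
\begin{equation}\label{close}
\|G_b-G_{\tilde b}\|_T\le2\varepsilon_T .
\end{equation}
A tilde marks objects that belong to $\tilde b$, and $\beta=b-\tilde b$. The step is the thinned one, so $\Delta\ge c_0(\log T)^{-2}$. Put $N=\log(1/\varepsilon_T)\sim\frac12\log T$. We call a quantity \emph{negligible} if its modulus is at most $e^{-N+o(N)}$. Set
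\[
K=\frac{\sqrt{N/\Delta}}{\log(\Delta N)}\ \text{ in case (L)},\qquad K=N(\Delta N)^{-1/4}\ \text{ in case (H)}.
\]
In both cases $K\to\infty$, $K\le N^2$ and $\Delta K^2=o(N)$. In case (L), $K=o(N)$. In case (H), $K/N\to\infty$ and $\Delta K\to0$.

\begin{lem}\label{lemA}
The difference $\Lambda^\circ-\tilde\Lambda^\circ$ is negligible, uniformly for $k\in[\kappa,K]$ in case (L), and uniformly for $\re k^2\ge\kappa^2$, $|k|\le K$ in case (H).
\end{lem}

\proofof{Lemma \ref{lemA}} Let $P(t,\ell)$ be one of the stationary probabilities $\Pb(L_t>\ell)$ and $\Pb(L_t>\ell,R_t=0)$. We claim that
\begin{equation}\label{LT}
\int_0^\infty e^{-\lambda t}P(t,\ell)\dd t=J(\lambda)e^{-\ell\Phi(\lambda)},\qquad\re\lambda>0,
\end{equation}
where the two choices give, respectively,
\[
\Phi=\Lambda_{11}-\frac{\Lambda_{12}\Lambda_{21}}{\Lambda_{22}},\quad J=\frac{\mu_1\Phi}{2\lambda^2};\qquad\quad
\Phi=\Lambda_{11},\quad J=\frac{\mu_1(\Lambda_{11}+\Lambda_{12})^2}{2\lambda^2\Lambda_{11}} .
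\]
Let $f$ solve \eqref{ode} with $f(-1)=1$. For the first choice impose $f'(1)=0$. For the second impose $f(1)=0$ and kill $X$ at barrier 2. Then $\Phi=-f'(-1)$, and $e^{-\lambda t+\Phi L_t}f(X_t)$ is a local martingale. So the time at which $L$ passes $\ell$ has Laplace transform $e^{-\ell\Phi}\int f\mu$. Since $(\mu f')'=2\lambda\mu f$, this integral equals $\mu_1\Phi/(2\lambda)$ or $\mu_1(\Lambda_{11}+\Lambda_{12})/(2\lambda)$. The expected discounted lifetime from barrier 1 is $1/\lambda$ or $(1+\Lambda_{12}/\Lambda_{11})/\lambda$. Multiplying gives \eqref{LT}.

We may assume $\re k>0$. By \eqref{asym}, $\Phi=k+O(1)$ and $|J|\asymp|k|^{-3}$. For $j\in\mathbb Z$ put
\[
k_j=(k^2+4\pi\ii j/\Delta)^{1/2},\qquad\theta_j=\Phi(k_j^2/2),\qquad J_j=J(k_j^2/2).
\]
Then $\sum_j|J_j|\le C$. For $z\ge1$, the function $t\mapsto\int_0^\infty e^{-z\ell}P(t,\ell)\dd\ell$ is bounded and continuous, and vanishes at zero. Poisson summation and \eqref{LT} give
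\[
D(z):=\sum_{j\in\mathbb Z}\Big(\frac{J_j}{z+\theta_j}-\frac{\tilde J_j}{z+\tilde\theta_j}\Big)
=\Delta\sum_{q\ge1}e^{-\lambda q\Delta}\int_0^\infty e^{-z\ell}(P-\tilde P)(q\Delta,\ell)\dd\ell .
\]
Thus $|D(z)|\le C\varepsilon_T$ for $z\ge1$, by \eqref{close}. Times beyond $\tau_T$ are controlled by $e^{-\lambda q\Delta}$.

We now isolate the term $j=0$. Choose $\rho\le N^3$ with $K/\rho\to0$ and $\Delta\rho^2=o(N)$. In case (H), require also $\Delta\rho\to0$. Let $S=\{j:|k_j|\le2\rho\}$. Every $j\in S$ satisfies $|j|\le\Delta\rho^2$. The function
\[
D(z)\prod_{j\in S}\frac{(z+\theta_j)(z+\tilde\theta_j)}{\rho^2}
\]
is holomorphic and at most $e^{o(N)}$ on $|z-1|\le\rho$. It is negligible on $[1,1+\rho]$. By \eqref{slit}, it is negligible on $|z|\le2K$.

For $0\ne j\in S$ we have $|k_j-k|=4\pi|j|/(\Delta|k_j+k|)\ge4|j|/(\Delta\rho)$. We claim that
\begin{equation}\label{sep}
\min\big(|\theta_j-\theta_0|,|\tilde\theta_j-\theta_0|\big)\ge|k_j-k|/4 .
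\end{equation}
In case (H) this holds because $|k_j-k|\to\infty$, while $\Phi-k$ and $\tilde\Phi-k$ are bounded. In case (L), $\theta_0$ is real. The function $\Phi-k$ is real on the real axis, and its $k$-derivative is $O(1/|k|)$ for $|\arg k|\le\pi/4$ by Cauchy's estimate. Hence $|\im\theta_j|\ge|\im k_j|/2$ if $\kappa$ is large, and the same holds for $\tilde\theta_j$. Since $\re k_j^2=k^2$, we also have $|k_j-k|\le\sqrt2\,|\im k_j|$. This proves \eqref{sep}.

On the disc $|z+\theta_0|\le N^{-4}$, the product over $j\ne0$ therefore has modulus at least
\[
\prod_{1\le|j|\le\Delta\rho^2}\Big(\frac{|j|}{2\Delta\rho^2}\Big)^2\ge e^{-8\Delta\rho^2}=e^{-o(N)}.
\]
Here we used $p!/y^p\ge e^{-y}$. So $D(z)(z+\theta_0)(z+\tilde\theta_0)$ is negligible on this disc. Its value at the centre is $J_0(\tilde\theta_0-\theta_0)$, so $\theta_0-\tilde\theta_0$ is negligible. Integrating $D$ around the disc then shows that $J_0-\tilde J_0$ is negligible.

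The first choice of $P$ now controls $\mu_1-\tilde\mu_1$. The second controls the differences of $\Lambda_{11}$ and of $(\Lambda_{11}+\Lambda_{12})^2$. Since $\Lambda_{11}+\Lambda_{12}=k+O(1)$, it also controls the difference of $\Lambda_{12}$. Exchange the barriers and use $e^{2I}=\mu_2/\mu_1$ to conclude. \done

\begin{lem}\label{lemV}
There is a real kernel $V(x,y)$, continuous on each of the triangles $|y|\le\pm x\le1$ and bounded by $C$, with the following properties. It depends continuously on $(b,\tilde b)$ in the uniform norms. Moreover, the function
\[
w=\beta+\mathcal V\beta,\qquad\mathcal V\beta(y)=\int_{|y|\le|x|\le1}V(x,y)\beta(x)\dd x,
\]
has a transform $\mathcal Lw(k)=\int_{-1}^1w(y)e^{2ky}\dd y$ that satisfies
\begin{equation}\label{Lw}
|\mathcal Lw(k)|\le C|k|^{-1}e^{2|\re k|}\,\|\Lambda^\circ-\tilde\Lambda^\circ\| .
\end{equation}
\end{lem}

\proofof{Lemma \ref{lemV}} Let $Y,\tilde Y$ solve \eqref{ZS} for $b,\tilde b$, with value $(1,0)$ at the midpoint $x=0$. For $x\ge0$, substitution shows that
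\[
e^{-kx}Y_+=1+\int_0^xU_+(x,q)e^{-2kq}\dd q,\qquad e^{-kx}Y_-=\int_0^xU_-(x,q)e^{-2kq}\dd q,
\]
provided that, for $0\le q\le x$,
\[
U_+(x,q)=\int_q^xb(t)U_-(t,q)\dd t,\quad
U_-(x,q)=b(x-q)+\int_0^qb(x-t)U_+(x-t,q-t)\dd t .
\]
This system is a contraction for the uniform norm with weight $e^{-2Bx}$. Its solution is continuous, depends continuously on $b$, and satisfies $U_+(x,x)=0$. Extend $U_\pm$ by zero for $q>x$. Multiplying out gives
\[
\Pi:=Y_+\tilde Y_+-Y_-\tilde Y_-=e^{2kx}+\int_{-|x|}^{|x|}V(x,y)e^{2ky}\dd y .
\]
Here $V(x,x-q)=U_++\tilde U_++U_+*\tilde U_+-U_-*\tilde U_-$, with convolution in $q$. Reflection, which replaces $(k,b(x))$ by $(-k,-b(-x))$, gives the same form for $x\le0$. Hence $\mathcal Lw=\int\beta\Pi$.

The Wronskian $\mathcal W=Y_+\tilde Y_--Y_-\tilde Y_+$ satisfies $\mathcal W'=-\beta\Pi$. Let $\mathbf p$ be the vector of values of $(Y_++Y_-)/2$ at the two barriers. By the definition and symmetry of $\Lambda^\circ$,
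\[
\mathcal W(1)-\mathcal W(-1)=\frac2k\,\tilde{\mathbf p}^{\top}(\Lambda^\circ-\tilde\Lambda^\circ)\mathbf p .
\]
Each barrier is at distance one from the midpoint, so $|\mathbf p|,|\tilde{\mathbf p}|\le Ce^{|\re k|}$. \done

\begin{lem}\label{lemG}
Fix $0<\delta<1$ and put $\psi=(1+\delta)\psi_0$. Extend $w$ by zero, and define $\mathsf w=(w\circ\psi)|\psi'|$ on $\R$. Let $\eta$ be a Schwartz function whose Fourier transform is supported in $[-1+\delta,1-\delta]$. Then, for large $T$,
\begin{equation}\label{gap}
\sup_{z\in\R}\Big|\int\mathsf w(z+t/\omega)\eta(t)\dd t\Big|\le e^{-\delta N/2}.
\end{equation}
\end{lem}

\proofof{Lemma \ref{lemG}} \emph{Case (L).} Here $\omega=o(N)$ and $\omega\log(\omega/K)\sim\omega\log(N/K)\sim N$. By Lemmas \ref{lemA} and \ref{lemV}, $\mathcal Lw$ is negligible on $[K/2,K]$. Let $d=\lceil2\omega\rceil$. On that interval, $\mathcal Lw$ differs from its Taylor polynomial of degree $d-1$ by at most
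\[
Ce^{2K}(2K)^d/d!=e^{-2N+o(N)}.
\]
By Bernstein's inequality, the maximum of this polynomial on $|k|=K$ is at most $C^d=e^{o(N)}$ times its maximum on $[K/2,K]$. Cauchy's estimate now gives, for $j\le(1-\delta)\omega$,
\[
\Big|\int w(y)y^j\dd y\Big|\le j!\,K^{-j}e^{-N+o(N)}\le(N/K)^je^{-N+o(N)}\le e^{-\delta N+o(N)} .
\]
The function $\mathsf w$ is $2\pi$-periodic. Its Fourier coefficients of order $\pm j$ have modulus $\pi^{-1}|\int w(y)\mathsf T_j(y/(1+\delta))\dd y|$, where $\mathsf T_j$ is the Chebyshev polynomial. The absolute values of the coefficients of $\mathsf T_j$ sum to at most $3^j=e^{o(N)}$. This proves \eqref{gap}.

\emph{Case (H).} Let $\re k^2=0$, $\re k\ge0$ and $|k|\le K/2$. The function $z\mapsto e^{-2\re k}\mathcal Lw(k+\kappa+z)$ is at most $e^{o(N)}$ on $|z|\le\sqrt N$. It is negligible on $[0,\sqrt N]$ by Lemmas \ref{lemA} and \ref{lemV}. By \eqref{slit}, it is negligible at $z=-\kappa$. The left half-plane is treated symmetrically. Thus $e^{-2|\re k|}\mathcal Lw(k)$ is negligible on the four diagonal rays up to modulus $K/2$. It is bounded by $C$ everywhere.

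Let $\zeta$ lie on a side of $(1+\delta/2)Q$ with outer unit normal $\mathsf n$. Then
\[
\int_{-1}^1\frac{w(y)}{\zeta-y}\dd y=2\bar{\mathsf n}\int_0^\infty e^{-2t\bar{\mathsf n}\zeta}\,\mathcal Lw(t\bar{\mathsf n})\dd t .
\]
With $k=t\bar{\mathsf n}$, the exponential has modulus $e^{-2|\re k|-\delta t/\sqrt2}$. Since $K/N\to\infty$, the integral is negligible. By Cauchy's formula, $|\int wf|\le e^{-N+o(N)}\sup|f|$ for every $f$ holomorphic on $(1+\delta)Q$. Take $f=e^{-\ii\xi\psi^{-1}}$, which is bounded by $e^{|\xi|}$. It follows that the Fourier transform of $\mathsf w$ is at most $e^{-\delta N+o(N)}$ for $|\xi|\le(1-\delta)\omega$. This proves \eqref{gap}. \done

\begin{lem}\label{lemS}
Uniformly over pairs that satisfy \eqref{close} and over $x\in[-1,1]$,
\[
|b(x)-\tilde b(x)|\le2A_sM\omega^{-s}\big(r(x)^s+o(1)\big).
\]
\end{lem}

\proofof{Lemma \ref{lemS}} Take any sequence of such pairs. Fix $\delta$, let $\psi$ be as in Lemma \ref{lemG}, and put $\gamma=\|\beta\|_\infty+\omega^{-s}$. Then $\mathsf w/\gamma$ is bounded, and the right side of \eqref{gap} is $o(\gamma)$. Choosing $\eta$ with integral one shows that $\mathsf w/\gamma\to0$ weak-$*$ in $L^\infty$. Hence $w/\gamma\to0$ weak-$*$ as well.

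We first show that
\begin{equation}\label{Vsmall}
\|\mathcal V\beta\|_\infty=o(\gamma).
\end{equation}
The class $\Theta$ is compact in $C[-1,1]$. So every subsequence has a further one along which $V\to V_\infty$ uniformly and $\beta/\gamma\to\beta_\infty$ weak-$*$. The sections $V_\infty(\cdot,y)$, extended by zero, form a compact subset of $L^1$. Therefore $\mathcal V\beta/\gamma\to\mathcal V_\infty\beta_\infty$ uniformly, and $\beta_\infty+\mathcal V_\infty\beta_\infty=0$. Gronwall's inequality, applied from the barriers inwards, gives $\beta_\infty=0$. This proves \eqref{Vsmall}.

Now take any points $x_T\in[-1,1]$. Put $z_T=\psi^{-1}(x_T)$ and $h=\psi'(z_T)/\omega\asymp1/\omega$, and consider
\[
F_T(t)=\beta(x_T+ht)/\gamma .
\]
On its interval of definition, $|F_T|\le1$ and $[F_T]_s\le2Mh^s/\gamma\le C$. Along a subsequence, $2Mh^s/\gamma\to\theta$, the intervals tend to $\R$ or to a half-line, and $F_T$ tends locally uniformly to a function $F$ with $[F]_s\le\theta$. Extend $F$ by zero.

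By \eqref{Vsmall}, $\mathsf w(z_T+t/\omega)/(\gamma\psi'(z_T))\to F(t)$ boundedly and almost everywhere. By \eqref{gap}, $F$ has gap $1-\delta$. If $F$ lives on a half-line, its Fourier--Laplace transform is holomorphic in a half-plane, with boundary values that vanish on an interval. Then $F=0$. Otherwise \eqref{As} applies after rescaling. In either case $|F(0)|\le A_s(1-\delta)^{-s}\theta$.

Since the points $x_T$ were arbitrary,
\[
|\beta(x)|\le2A_sM\Big(\frac{(1+\delta)\,r(x/(1+\delta))}{(1-\delta)\,\omega}\Big)^s+o(\gamma)
\]
uniformly in $x$. Taking the supremum gives $\gamma=O(\omega^{-s})$. Finally let $\delta\to0$. \done

The next three lemmas give the lower bound. We compare two drifts $v$ and $-v$. They share the function $a$, so by \eqref{Lam} only $c$ has to be made small.

\begin{lem}\label{lemP}
Fix $0<\delta<1/4$ and $|x|<1-\delta$. For large $T$ there is a drift $v$ with $\pm v\in\Theta$, $\|v\|_\infty\to0$ and
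\[
v(x)\ge(1-o(1))(1-\delta)^2A_sMh^s,\qquad h=\frac{(1-\delta)\,r(x/(1-\delta))}{(1+2\delta)\,\omega}.
\]
Its function $c$ equals $\mathcal Lg$, where $g$ is supported in $[-1+\delta,1-\delta]$ and $\|g\|_\infty\to0$. In case (L), $g$ is orthogonal to all polynomials of degree at most $(1+\delta)\omega+2$. In case (H),
\begin{equation}\label{cH}
|c(k)|\le CT^{-1/2-\delta/4}\,e^{2(1-\delta)\max(|\re k|,|\im k|)},\qquad k\in\mathbb C .
\end{equation}
\end{lem}

\proofof{Lemma \ref{lemP}} Put $\psi=(1-\delta)\psi_0$, $z_0=\psi^{-1}(x)$ and $\omega'=(1+2\delta)\omega$, so that $h=\psi'(z_0)/\omega'$. Choose $F$ admissible in \eqref{As} with $F(0)\ge(1-\delta)A_s$. By mollification we may assume that all its derivatives are bounded. Choose a Schwartz function $\chi$ with $0\le\chi\le\chi(0)=1$ and Fourier transform supported in $[-1,1]$. Then
\[
f(z)=F\big(\omega'(z-z_0)\big)\,\chi\big(\sqrt{\omega'}(z-z_0)\big)
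\]
is a Schwartz function with gap $\omega'-\sqrt{\omega'}$ and $\|f\|_1\le C$. Define
\[
g(y)=(1-\delta)Mh^s\sum_{z\in\R:\,\psi(z)=y}f(z)\Big|\frac{\psi'(z)}{\psi'(z_0)}\Big|^{2m+5}.
\]
For continuous $P$, a change of variables gives
\begin{equation}\label{cov}
\int gP\dd y=\mathrm{const}\cdot h^s\int_\R f\,(P\circ\psi)\,(\psi')^{2m+6}\dd z .
\end{equation}

In case (L), let $P$ be a polynomial. The factor multiplying $f$ is then a trigonometric polynomial of degree $\deg P+2m+6$. The gap of $f$ gives the orthogonality.

In case (H), take $P(y)=e^{2ky}$. Since $Q$ has finite area, $\psi'$ is square integrable on the strip. Hence, for $|\im z|\le1-\delta$, it is bounded, tends to zero at infinity, and is uniformly square integrable on horizontal lines. Shift the line of integration. The Fourier transform of the factor multiplying $f$ is then at most $Ce^{-(1-\delta)|\xi|}\sup_{(1-\delta)Q}|P|$. Also $(1-\delta)(\omega'-\sqrt{\omega'})\ge(1+\delta/2)\omega$ for large $T$. Parseval's formula in \eqref{cov} now gives the bound \eqref{cH} for $\mathcal Lg$.

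Next we check smoothness. On $\R$ all derivatives of $\psi$ are bounded. Each application of $\partial_y=(\psi')^{-1}\partial_z$ lowers the power of $\psi'$ by at most two. Hence $g\in C^{m+2}(\R)$, and
\[
g_T(t)=\frac{g(x+ht)}{(1-\delta)Mh^s}
\]
has uniformly bounded derivatives up to order $m+2$. Also $g_T(0)\to F(0)$.

We claim that $\limsup[g_T]_s\le1$. Consider the H\"older quotient at points $t_T\ne t_T'$. It tends to zero if $|t_T-t_T'|\to\infty$, so assume that the differences are bounded. Along a subsequence, $x+ht_T$ converges. If the limit is not $x$, then $g_T(t_T+\cdot)\to0$ locally uniformly. If the limit is $x$, then $g_T(t_T+\cdot)-\theta_TF(\xi_T+\cdot)\to0$ locally uniformly, for suitable $\theta_T\in[0,1]$ and $\xi_T\in\R$. By interpolation, these convergences hold for derivatives up to order $m+1$. The claim follows from $[F]_s\le1$.

It remains to solve the nonlinear equation $c=\mathcal Lg$. Consider the real $C^{m+1}$ functions supported in $[-1+\delta,1-\delta]$, with the norm
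\[
\|v\|_h=\sum_{j\le m+1}h^j\|v^{(j)}\|_\infty/j! .
\]
This norm is submultiplicative and translation invariant. In \eqref{cser}, use the variables $y=x_1-x_2+\dots+x_p$ and $d_i=x_{i+1}-x_i$. The Jacobian is one, and each $x_i-y$ is a linear function $\xi_i(d)$. So $c=\mathcal L\big(v+\sum_{p=3,5,\dots}\mathcal N_pv\big)$, where
\[
\mathcal N_pv(y)=\int_{d_i>0,\ \sum d_i<2}\ \prod_{i=1}^pv\big(y+\xi_i(d)\big)\dd d .
\]
Since $x_1\le y\le x_p$, the support condition is preserved. The associated multilinear map has norm at most $2^{p-1}/(p-1)!$.

As $\|g\|_h=O(h^s)$, the map $v\mapsto g-\sum_p\mathcal N_pv$ is a contraction of the ball of radius $2\|g\|_h$. Its fixed point satisfies $c=\mathcal Lg$ and $\|v-g\|_h=O(h^{3s})$. By interpolation, $[v-g]_s\le Ch^{-s}\|v-g\|_h\to0$. All the assertions follow. \done

\begin{lem}\label{lemN}
If $\|b\|_\infty$ is small enough, then for all $t>0$ and $j\ne i$,
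\[
\nu_{ii}(t)\ge c_0e^{-2t},\qquad\nu_{ij}(t)\ge c_0e^{-2t-3/t}.
\]
\end{lem}

\proofof{Lemma \ref{lemN}} As $\|b\|_\infty\to0$, the min--max principle gives $\lambda_p/(\pi^2p^2/8)\to1$ uniformly in $p$. In particular $\lambda_1<2$. By \eqref{Lam} and \eqref{small}, $w_{i1}$ and $\int\nu_{ij}$ tend to their positive values for $b=0$. The first bound now follows from (E3).

Let $\zeta$ be the sum of exponential variables in (E3), and let $f$ be its density. One summand has rate $\lambda_1$, so $e^{\lambda_1t}f(t)$ is nondecreasing. Hence $f(t)\ge\lambda_1e^{-\lambda_1t}\Pb(\zeta\le t)$.

For $b=0$ the sum, denoted $\zeta_0$, has Laplace transform $2k/\sinh2k$. It is the time at which a three-dimensional Bessel process started at zero reaches $2$. Thus $\Pb(\zeta_0\le t)\ge\Pb(W_t\ge2)\ge c_0e^{-5/(2t)}$. Finally, $\zeta$ is stochastically smaller than $\frac65\zeta_0$. \done

\begin{lem}\label{lemT}
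For the drift $v$ of Lemma \ref{lemP}, the total variation distance between the laws of the data under $v$ and under $-v$ tends to zero.
\end{lem}

\proofof{Lemma \ref{lemT}} Superscripts $\pm$ refer to $\pm v$. Put $\dot\Lambda=\Lambda^+-\Lambda^-$ and $\dot\nu=\nu^+-\nu^-$.

\emph{Step 1: the difference of the intensities.} Take $\re k\ge0$, and let
\[
\mathcal D=\{\lambda:\re\lambda\ge-1.1\ \text{ or }\ \re k\ge1\}.
\]
The zeros of $\sinh(2k)/k$ are at $\lambda=-\pi^2p^2/8$, outside $\mathcal D$. By \eqref{small}, and the maximum principle near $k=0$, we have $|Z^\pm|\ge c_0e^{2\re k}/(1+|k|)$ on $\mathcal D$. So $\dot\Lambda$ is holomorphic there. For $\lambda\in\mathcal D$ with $|k|\ge1$ and for $j\ne i$, \eqref{Lam} gives
\begin{equation}\label{dL}
\begin{aligned}
|\dot\Lambda_{ii}|&\le C|k|e^{-2\re k}(|c|+|c^*|),\\
|\dot\Lambda_{ij}|&\le C|k|e^{-2\re k}\big\{e^{-2\re k}(|c|+|c^*|)+|c(0)|\big\}.
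\end{aligned}
\end{equation}
By the support of $g$, all entries are $O(|k|e^{-2\delta\re k})$. They are therefore Laplace transforms of functions that are $O(e^{-1.1t})$. Differentiating (E1) in $\lambda$ identifies these functions. For all $i,j$,
\begin{equation}\label{inv}
\dot\Lambda_{ij}=-\int_0^\infty e^{-\lambda t}\dot\nu_{ij}\dd t,\qquad
\dot\nu_{ij}(t)=-\frac1{2\pi\ii}\int_{\re\lambda=-1.1}e^{\lambda t}\dot\Lambda_{ij}\dd\lambda .
\end{equation}

\emph{Step 2: interpolation between the two laws.} The paths up to the first visit to a barrier have relative entropy $O(\|v\|_\infty^2)$. We may therefore use the drift $v$ for this initial piece under both laws.

Let $\varphi$ be a function of the data with $|\varphi|\le1$. It\^o's formula for $X^2$ gives $\E(L_T+R_T)\le CT$. At a cost of $o(1)$, we may thus assume that $\varphi=0$ when $L_T+R_T\ge A:=T\log T$.

For $\vartheta\in[0,1]$ let $\nu^\vartheta=\vartheta\nu^++(1-\vartheta)\nu^-$. Take a Poisson process $\Xi$ of points $(\ell,i,j,t)$ with intensity $\mathrm d\ell\,\nu^\vartheta_{ij}(t)\dd t$, and run it on the clock $\ell=L+R$. A point is used if the current barrier is $i$, and is discarded otherwise. A used point freezes both regulators for a time $t$ and makes $j$ the current barrier. For $\vartheta=1$ and $\vartheta=0$ this yields the two laws to be compared. The variable $\varphi$ depends only on the initial piece and on the points with $\ell\le A$. Define
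\[
\Psi_{ij}(t)=\int_0^A\E_\vartheta\big[\varphi(\Xi+\delta_{(\ell,i,j,t)})-\varphi(\Xi)\big]\dd\ell .
\]

We use two facts about a bounded functional of a Poisson process \cite[Chapters 18, 19]{LP}. First, the derivative of its mean along a finite signed perturbation of the intensity is the integral, against that perturbation, of the mean effect of adding a point. Second, the square of this mean effect, integrated against the intensity, is at most the variance. With the Cauchy--Schwarz inequality in $\ell$, they give
\begin{equation}\label{russo}
\frac{\mathrm d}{\mathrm d\vartheta}\E_\vartheta\varphi=\sum_{i,j}\int_0^\infty\Psi_{ij}\dot\nu_{ij}\dd t,\qquad
\sum_{i,j}\int_0^\infty\Psi_{ij}^2\,\nu_{ij}^\vartheta\dd t\le A .
\end{equation}
It suffices to show that the derivative tends to zero uniformly in $\varphi$ and $\vartheta$.

\emph{Step 3: case (H).} Here $\varphi$ may depend on the whole continuous record. Put $\epsilon=T^{-1/2-\delta/4}$. For $\re\lambda\ge-1.1$ we have $|\im k|\le\re k+2$. So \eqref{cH}, \eqref{dL} and \eqref{inv} give $|\dot\nu_{ij}(t)|\le C\epsilon e^{-1.1t}$ for all $i,j$.

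For $j\ne i$ we also have $|\dot\Lambda_{ij}|\le C\epsilon|k|e^{-2\re k}$. For $t\le1$, move the line in \eqref{inv} to $\re\lambda=2/t^2$. There $\re k\ge2/t$, so $e^{-2\re k}\le e^{-3.8/t}e^{-0.1\re k}$. This gives $|\dot\nu_{ij}(t)|\le C\epsilon e^{-1.8/t}$.

By Lemma \ref{lemN}, $\sum_{i,j}\int\dot\nu_{ij}^2/\nu_{ij}^\vartheta\le C\epsilon^2$. The derivative in \eqref{russo} is thus at most $C\epsilon\sqrt A\to0$.

\emph{Step 4: analyticity in case (L).} We show that each $\Psi_{ij}$ extends holomorphically from $(0,\Delta/10)$ to the disc $|t|\le\Delta/10$, and that
\begin{equation}\label{ana}
|\Psi_{ij}(t)|\le Cn+A\le T^2\qquad\text{on this disc.}
\end{equation}

Attach paths to the excursions, using the mixture of the two It\^o measures with weights $\vartheta$ and $1-\vartheta$. Let $\mathsf X$ consist of the position and the sign of the drift in the current excursion. By It\^o's synthesis \cite{Blum}, $\mathsf X$ is a Markov process. Define
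\[
\begin{aligned}
\mathsf a_i(\tau)(\xi,\mathrm dy)\dd\tau&=\E_\xi\big[1\{(L_\tau,R_\tau)\in\mathrm dy\}\dd L^i_\tau\big],\\
\mathsf b_j(\tau)(\mathrm d\xi,\mathrm dy)&=\Pb_j\big(\mathsf X_\tau\in\mathrm d\xi,\ (L_\tau,R_\tau)\in\mathrm dy\big).
\end{aligned}
\]
We measure both in total variation norm, with a supremum over $\xi$ for $\mathsf a_i$.

Let $\mathsf U_{ji}$ be the Laplace transform in $\tau$ of the first expression, started at barrier $j$. Decomposing by the number of crossings gives $\mathsf U=\sum_{p\ge0}(\mathsf D\mathsf O)^p\mathsf D$. This identity holds for matrices of measures on $[0,\infty)^2$, under convolution. The matrix $\mathsf D$ is diagonal, and $\mathsf D_{ii}$ is the measure $e^{-\ell\Lambda^\vartheta_{ii}}\dd\ell$ on the $i$th axis. The matrix $-\mathsf O$ is the off-diagonal part of $\Lambda^\vartheta=\vartheta\Lambda^++(1-\vartheta)\Lambda^-$. By \eqref{asym}, $\mathsf U$ is holomorphic with norm $O(|\lambda|^{-1/2})$ for $|\arg\lambda|\le2\pi/3$ and $|\lambda|\ge C$.

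Decomposing at the first visit to a barrier, the transform of $\mathsf a_i$ is $\sum_je_j(\xi)\mathsf U_{ji}$. Decomposing at the last visit, the transform of $\mathsf b_j$ is the sum over $i$ of $\mathsf U_{ji}$ times the mixture of the measures in (E2). By \eqref{asym}, both obey the same bound as $\mathsf U$. Invert the transforms along the boundary of that region. This shows that $\mathsf a_i$ and $\mathsf b_j$ have holomorphic versions with
\begin{equation}\label{ab}
\|\mathsf a_i(\tau)\|+\|\mathsf b_j(\tau)\|\le C|\tau|^{-1/2},\qquad|\arg\tau|\le\pi/8,\quad|\tau|\le2\Delta_0 .
\end{equation}

An added point $(\ell,i,j,t)$ matters only if the clock reaches $\ell$ before time $T$, at barrier $i$. After the freeze, the process restarts independently from barrier $j$. Suppose that the insertion occurs at time $t_q+\tau$, with $0<\tau<\Delta$ and $0<t<\Delta$. There are two possibilities.
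\begin{itemize}
\item If $\tau+t<\Delta$, the increment over $[t_q,t_{q+1}]$ is the sum of two pieces, governed by $\mathsf a_i(\tau)$ and $\mathsf b_j(\Delta-\tau-t)$.
\item If $\tau+t>\Delta$, that increment is governed by $\mathsf a_i(\tau)$, and the next one by $\mathsf b_j(2\Delta-\tau-t)$.
\end{itemize}
The other increments enter through the Markov property at grid times, and do not involve $\tau$ or $t$. Since $\varphi$ depends only on the increments,
\[
\begin{aligned}
\Psi_{ij}(t)+\E_\vartheta[\varphi L_T^i]=\sum_{q=0}^{n-1}\Big\{&\int_0^{\Delta-t}\mathcal B_q\big(\mathsf a_i(\tau),\mathsf b_j(\Delta-\tau-t)\big)\dd\tau\\
&+\int_{\Delta-t}^\Delta\mathcal B_q'\big(\mathsf a_i(\tau),\mathsf b_j(2\Delta-\tau-t)\big)\dd\tau\Big\}.
\end{aligned}
\]
Here $\mathcal B_q,\mathcal B_q'$ are bilinear forms of norm at most one, independent of $\tau$ and $t$. The two integrals equal
\[
(\Delta-t)\int_0^1\mathcal B_q\big(\mathsf a_i((\Delta-t)y),\mathsf b_j((\Delta-t)(1-y))\big)\dd y
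\]
and
\[
t\int_0^1\mathcal B_q'\big(\mathsf a_i(\Delta-ty),\mathsf b_j(\Delta-t(1-y))\big)\dd y .
\]
By \eqref{ab}, both are holomorphic and bounded by $C$ for $|t|\le\Delta/10$. Also $|\E_\vartheta[\varphi L^i_T]|\le A$, and $n\le T\log T$ for large $T$. This proves \eqref{ana}.

\emph{Step 5: conclusion in case (L).} Drop the indices $i,j$. Fix a small $\eta>0$, and put $\rho=\eta\Delta$ and $p=\lceil(1+\delta)\omega/2\rceil$. By (L), $e^{3/\rho}=T^{o(1)}$. So Lemma \ref{lemN} and \eqref{russo} give
\begin{equation}\label{L2}
\int_\rho^\infty\Psi^2e^{-2t}\dd t\le T^{1+o(1)} .
\end{equation}
The primitive $\int_\rho^t\Psi$ is at most $T^{1/2+o(1)}$ on $[\rho,\rho+\Delta/20]$. By \eqref{ana}, it is at most $CT^2$ on $|t-\rho|\le\Delta/20$. Apply \eqref{slit} on $|t|\le3\rho$, and then Cauchy's estimate. For large $T$ we obtain
\[
|\Psi(t)|\le H:=T^{1/2+30\sqrt\eta},\qquad|t|\le2\rho .
\]
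Let $\Psi_0$ be the Taylor polynomial of $\Psi$ at zero of degree $p-1$. The Taylor coefficient of order $q$ is at most $H(2\rho)^{-q}$. Hence, for all $t>0$,
\begin{equation}\label{tay}
|\Psi(t)-\Psi_0(t)|\le\big(2H+|\Psi(t)|1_{\{t>\rho\}}\big)(t/\rho)^p .
\end{equation}

By Lemma \ref{lemP}, $c(k)=O(k^{2p+1})$ at zero. In particular $I=0$, and \eqref{Lam} gives $\dot\Lambda=O(\lambda^p)$. By \eqref{inv}, $\int\Psi_0\dot\nu\dd t=0$.

The orthogonality of $g$ and Taylor's formula also give
\[
|c(\pm k)|\le C\frac{(2|k|)^{2p-4}}{(2p-4)!}\,e^{2\re k}.
\]
Deform the line in \eqref{inv} to $\partial\mathcal D$. On this contour $|k|\ge1$ and $\re\lambda\le-1.05-c_0|k|^2$, and $\int|k|^{-2}|\mathrm dk|$ is finite. Using \eqref{dL} and $|k|^{2p}e^{-c_0t|k|^2}\le(p/(c_0t))^p$, we get
\[
|\dot\nu(t)|\le\frac{C4^pe^{-1.05t}}{(2p-4)!}\int_{\partial\mathcal D}|k|^{2p-2}e^{-c_0t|k|^2}|\mathrm dk|\le\Big(\frac C{pt}\Big)^pe^{-1.05t}.
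\]
Together with \eqref{L2} and \eqref{tay}, this yields
\[
\Big|\int_0^\infty\Psi\dot\nu\dd t\Big|\le CH\Big(\frac C{p\eta\Delta}\Big)^p=T^{\,30\sqrt\eta-\delta/2+o(1)} .
\]
The last equality holds because $\log(p\Delta)\sim\log(\Delta\log T)\to\infty$, so that $p\log(p\eta\Delta/C)\sim\frac{1+\delta}2\log T$. Choose $\eta$ with $30\sqrt\eta<\delta/2$. \done

\proofof{Theorems \ref{thmL} and \ref{thmH}} Any two members of $\mathcal C_T$ satisfy \eqref{close}. By Lemma \ref{lemS}, uniformly in $x$ and in the data,
\begin{equation}\label{width}
\tfrac12\big(\overline b_T(x)-\underline b_T(x)\big)\le A_sM\omega^{-s}\big(r(x)^s+o(1)\big).
\end{equation}
This bounds the error of $\hat b_T$ when $b\in\mathcal C_T$. By Lemma \ref{lemE}, the complementary event contributes at most $2B/T$ to the risk. This proves the upper bound in \eqref{goal}.

For the lower bound, take $x\in E\cap(-1,1)$. If there is no such point, the limit is zero and nothing remains to prove. Let $v$ be the drift of Lemma \ref{lemP}, and let $d_T$ be the total variation distance in Lemma \ref{lemT}. Every estimator satisfies
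\[
\E_v|\hat b(x)-v(x)|+\E_{-v}|\hat b(x)+v(x)|\ge2v(x)(1-d_T).
\]
Let $T\to\infty$ and then $\delta\to0$. We get $\liminf\omega^s\mathcal R_T(E)\ge A_sMr(x)^s$. Maximizing over $x$ proves \eqref{goal}. \done

\proofof{Theorem \ref{thmR}} By passing to subsequences and using Theorem \ref{thmL}, we may assume that $\Delta\log T$ is bounded. The lower bound follows from Theorem \ref{thmH} for continuous observation.

Suppose that $\gamma_T=(\log T)^s\mathcal R_T(E)\to\infty$ along a subsequence. Thin the data to a step $\Delta'\to0$ such that $\Delta'\log T\to\infty$ and $\{\log(\Delta'\log T)\}^s=o(\gamma_T)$. Theorem \ref{thmL} for the thinned data gives $\gamma_T=o(\gamma_T)$, a contradiction. \done

\proofof{Theorem \ref{thmB}} a. Two such drifts lie in a common class $\Theta$. If the laws agree, then \eqref{close} holds for every $T$. Lemma \ref{lemS} shows that the drifts coincide.

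b. The coverage is Lemma \ref{lemE}, and the width is \eqref{width}. Consider any interval with uniform asymptotic coverage above $1/2$. By Lemma \ref{lemT}, for large $T$ it contains both $v(x)$ and $-v(x)$ with positive probability. Its half-length is then at least $v(x)$. Let $\delta\to0$ in Lemma \ref{lemP}. \done

\section{Several Examples and Numerical Values}\label{sec4}
\subsection{Several examples}

Take Lipschitz drifts on $[0,3]$, the interval used in \cite{HZ}, and the uniform risk.
\begin{enumerate}[1.]
\item For a fixed step, the risk is asymptotic to $\frac{3\pi}4M\log\log n/\log n$. The value of the step does not enter.
\item For $\Delta=(\log T)^{-\gamma}$ with $0<\gamma<1$, it is asymptotic to $\frac{3\pi}4(1-\gamma)M\log\log T/\log T$.
\item For $\Delta=(\log T)^{-\gamma}$ with $\gamma>1$, it is asymptotic to $\frac{3\pi^2}{4\varpi}M/\log T$. The same holds for the design $\Delta=n^{-2/3}$ of \cite{HZ}, and for continuous observation.
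\end{enumerate}

\subsection{Numerical values}

Table \ref{tab} lists the pointwise limits in Theorems \ref{thmL} and \ref{thmH}, divided by $M(u-l)^s$. The entries are evaluations of the formulas and are not simulation results. Near a barrier, the limit decays like the distance to the power $s$ in case (H), but only like its power $s/2$ in case (L).

\begin{table}[ht]
\centering
\caption{Pointwise minimax constants.}\label{tab}
\begin{tabular}{ccccc}
\hline
&\multicolumn{2}{c}{$s=1$}&\multicolumn{2}{c}{$s=2$}\\
$(x-l)/(u-l)$&(L)&(H)&(L)&(H)\\
\hline
0.10&0.471&0.247&0.111&0.030\\
0.25&0.680&0.606&0.231&0.183\\
0.50&0.785&0.941&0.308&0.443\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}

The totals of the two regulators in each period determine the drift of \eqref{model}. A step of smaller order than $1/\log T$ is asymptotically as good as continuous observation. A step of larger order costs a factor of order $\{\log(\Delta\log T)\}^s$ and changes the spatial profile of the risk.

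When $\Delta\log T$ tends to a positive finite limit, Theorem \ref{thmR} gives the order of the risk but not the constant. The estimator uses $s$, $M$ and $B$, and it requires an optimization over $\Theta$. Adaptation and efficient computation are not treated here.

\end{document}
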